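# How Often Can Growing Awareness Change an Agent's Mind?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study asks how often a fixed formula can change its truth value when agents merely become aware of more propositions. In Awareness Logic with Partition ($\mathcal{ALP}$), atoms that do not occur in a formula can cause such reversals. For a fixed finite set of agents and infinitely many atoms, we prove a gap theorem: a formula with $n$ subformulas either reverses infinitely often in some model, or reverses at most $2^{O(n^2)}$ times in every model. Deciding which case holds is EXPTIME-complete. If a second formula must stay true while awareness grows, the finite reversal numbers have no multiply recursive bound, even for one agent. Finally, we treat formulas about explicit knowledge from one viewpoint, whose atoms all agents are already aware of. Such a formula always settles exactly when it is equivalent to a Boolean combination of positive formulas. With $m$ knowledge subformulas it then reverses at most $2^m-1$ times, and this is optimal.

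## 1 INTRODUCTION

An agent can change her opinion without receiving any message. It is enough that a new question occurs to her. Logics of awareness describe this by giving each agent a set of propositions that she is able to entertain.

In the logic of Fagin and Halpern (1988), with awareness generated by atoms, this set acts as a filter. Once everybody is aware of the atoms of $\varphi$, further awareness has no effect on $\varphi$. Awareness Logic with Partition ($\mathcal{ALP}$), due to Kubono, Racharak and Tojo (2023), behaves differently. An agent identifies the worlds that agree on the atoms she is aware of, and her explicit knowledge is computed after this identification. A new atom can therefore change her verdict on a statement that does not mention it. Their paper shows one such change.

We ask whether these changes must come to an end, and how many there can be. Call a change of truth value a *reversal*, and say that a formula *settles* if no growth of awareness reverses it infinitely often. We obtain three answers.

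- **A gap.** If a formula of $\mathcal{ALP}$ with $n$ subformulas settles, it reverses at most $2^{O(n^2)}$ times, whatever the model (Theorem 1). Settling is EXPTIME-complete (Theorem 2).
- **Standing assumptions.** Suppose we count reversals only along growths in which a second formula stays true. Then the finite reversal numbers outgrow every multiply recursive function, including Ackermann's, and settling cannot be decided in multiply recursive time. One agent suffices (Theorem 3).
- **Explicit knowledge.** Take a formula about explicit knowledge from one viewpoint, and agents who are aware of its atoms. It settles if and only if it is equivalent to a Boolean combination of positive formulas. The optimal bound is then $2^m-1$, where $m$ counts its knowledge subformulas (Theorem 4).

The second answer shows that long sequences of models cannot in general be pumped within an exponential bound. To obtain the first, we show that a formula that settles cannot notice when a later stage of a model is attached to an earlier one. This lets us replace any finite growth by one that can be pumped.

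Section 2 presents an example, and Section 3 recalls the logic and defines growths. Sections 4, 5 and 6 prove the three answers in turn. Section 7 discusses earlier work, and Section 8 lists what remains open.

## 2 EXAMPLE: LEAKS AND CONTRACTS

We keep the two rival store owners of Kubono et al. (2023) and give them more to think about.

**Example.** Owner $b$ has decided to open a new store. Her rival $a$ will learn of this only if one of her suppliers leaks the plan. She holds a confidentiality contract with every supplier, and a contract rules out a leak. At first she thinks about neither leaks nor contracts.

Initially $b$ is sure that $a$ does not know her plan. Then it occurs to her that the first supplier might leak it, and she is no longer sure. She recalls the first contract and is sure again. Then she thinks of the second supplier, and so on. She observes nothing, yet every new proposition reverses her verdict.

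Other statements cannot behave in this way. Once $b$ knows that $a$ *does* know her plan, more awareness never takes this knowledge away. Our task is to tell the two kinds of statement apart.

## 3 AWARENESS LOGIC WITH PARTITION

### 3.1 Language

Let $\mathcal P$ be a countably infinite set of atoms and $\mathcal G$ a fixed, finite, non-empty set of agents. Formulas are given by

$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid A^i_j\varphi\mid L_j\varphi\mid[\equiv]^i_j\varphi\mid C^i_j\varphi\mid K^i_j\varphi .$$

The operator $L_j$ expresses $j$'s implicit knowledge. The operators $A^i_j$ and $K^i_j$ express $j$'s awareness and explicit knowledge from $i$'s viewpoint. We write $At(\varphi)$ for the set of atoms in $\varphi$.

We abbreviate an index pair $(i,j)$ by $e$ or $f$, as in $C_e$. We write $e\sqsubseteq f$ if $e=f$, or if $e=(i,i)$ and $f=(i,j)$ for some $i,j$.

The *boxes* are $L_j$, $[\equiv]_e$ and $C_e$. The *$j$-boxes* are $L_j$ and the $C^i_j$. The *outer boxes* are $[\equiv]_e$ and $C_e$.

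### 3.2 Semantics

**Definition 1** (Kubono et al., 2023). A *model* consists of a non-empty set $W$, equivalence relations $R_j$ on $W$, a valuation $V$, and non-empty sets $\mathscr A_e\subseteq\mathcal P$ with $\mathscr A_f\subseteq\mathscr A_e$ whenever $e\sqsubseteq f$. Two worlds are related by $\equiv_e$ if they agree on all atoms in $\mathscr A_e$.

Each box $\Box$ has an equivalence relation. It is $R_j$ for $L_j$, it is $\equiv_e$ for $[\equiv]_e$, and it is $(R_j\circ{\equiv^i_j})^+$ for $C^i_j$. The last is the equivalence relation generated by $R_j$ and $\equiv^i_j$. The truth conditions are as follows.

- $\Box\psi$ holds at $w$ iff $\psi$ holds throughout the $\Box$-class of $w$.
- $A_e\psi$ holds iff $At(\psi)\subseteq\mathscr A_e$.
- $K_e\psi$ holds iff $A_e\psi\wedge C_e\psi$ holds.

Atoms and connectives are interpreted as usual.

**Definition 2.** A *growth* is a finite or infinite sequence $M_0,M_1,\dots$ of models, called *stages*, with the same $W$, $R_j$ and $V$, in which each $\mathscr A_e$ can only increase. A *reversal* of $\varphi$ at $w$ is an index $t$ such that $\varphi$ has different truth values at $M_t,w$ and $M_{t+1},w$. A formula *settles* if it has finitely many reversals at every world of every growth.

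This iterates the action of becoming aware, with $\equiv_e$ recomputed at each stage according to Definition 1. Every subsequence of a growth is a growth.

### 3.3 Formalization of the Example

Let $p$ say that $b$ expands, $\ell_k$ that supplier $k$ leaks, and $c_k$ that there is a contract with supplier $k$. The worlds are the valuations in which no $\ell_k\wedge c_k$ holds. At the actual world $w$, the atoms $p$ and all $c_k$ are true.

The relation $R_b$ is agreement on $p$ and all $c_k$. Two worlds are $R_a$-related if they agree on all $\ell_k$ and, in case some $\ell_k$ is true, also on $p$. All awareness sets start as $\{p\}$ and receive $\ell_1,c_1,\ell_2,c_2,\dots$, one atom per stage. Consider

$$K^b_b\neg K^b_a\,p .$$

At stage $2k$, every world in the $C^b_b$-class of $w$ satisfies $c_1,\dots,c_k$ and so falsifies $\ell_1,\dots,\ell_k$. It is thus indistinguishable from a world with no leak, which is $R_a$-related to a world where $p$ fails. Hence the formula is true at $w$.

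At stage $2k+1$, we can falsify $c_{k+1}$ by a $\equiv^b_b$-step and then make $\ell_{k+1}$ true by an $R_b$-step. The resulting world satisfies $K^b_ap$, since both $R_a$ and $\equiv^b_a$ preserve $p\wedge\ell_{k+1}$. Hence the formula is false at $w$. It does not settle.

## 4 THE GAP THEOREM

### 4.1 Histories

Fix $\varphi$ with $n$ distinct subformulas, and let $Q=At(\varphi)$. The *pattern* of a model is the family $Q_e=\mathscr A_e\cap Q$. Along a growth it changes at most $|\mathcal G|^2n$ times. Until Section 4.4 we fix one pattern.

The pattern determines all awareness subformulas of $\varphi$. We therefore replace each $A_e\psi$ by $\top$ or $\bot$, and each $K_e\psi$ by $C_e\psi$ or $\bot$, and still call the result $\varphi$. Let $\Sigma$ consist of $Q$ and the subformulas of the result, and let $d$ be its modal depth. Then $|\Sigma|\le n$ and $d<n$.

A *type* is a subset of $\Sigma$ that respects the Boolean connectives and contains $\psi$ whenever it contains $\Box\psi$. The type of a world is the set of members of $\Sigma$ true there.

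**Definition 3.** A *structure* consists of a set of worlds, a valuation of $Q$, and equivalence relations $R_j$ and $E_e$, such that $E_e$-related worlds agree on $Q_e$ and $E_e\subseteq E_f$ whenever $e\sqsubseteq f$. Formulas are evaluated with $E_e$ in place of $\equiv_e$.

A *history* is a finite or infinite sequence of structures with the same worlds, valuation and $R_j$, in which each $E_e$ can only shrink. The *thread* of a world is the sequence of its types.

A bounded morphism for the $R_j$ and $E_e$ is also one for the relations of the $C_e$, so it preserves types. Every growth with the fixed pattern is a history. The first lemma gives a converse.

**Lemma 1.** *Every thread of a history is a thread of a growth with the fixed pattern and finite awareness sets. If the history has finitely many stages, the growth can be taken to have finitely many worlds.*

*Proof.* Take the threads of the history as worlds, with the valuation that they specify. Relate two threads by $R_j$ if at every stage they contain the same formulas headed by a $j$-box. Relate them by $E_e$ at stage $t$ if they agree on $Q_e$ and, at all stages up to $t$, contain the same formulas headed by $[\equiv]_f$ or $C_f$ with $e\sqsubseteq f$. This is a history, and the map from worlds to their threads preserves all relations.

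By induction on formulas, the type of a thread at stage $t$ is its $t$-th entry. Indeed, if $\Box\psi$ is in the entry, then it is preserved by every step within the $\Box$-class, so $\psi$ belongs to the entries throughout that class. If it is not, the image of a witness in the original history is a witness.

Each new $E_e$ has finitely many classes at each stage. Name each class by a fresh atom, true exactly on that class. At stage $t$, let $\mathscr A_e$ consist of $Q_e$ and the names of all $E_f$-classes at stages up to $t$, for $e\sqsubseteq f$. These sets form a growth in which $\equiv_e$ equals $E_e$. ∎

### 4.2 Absorption

**Definition 4.** A *graft* is a structure $S$ with a distinguished world $x$, its *root*. Let $v$ be a world of another structure that agrees with $x$ on $Q$. To *attach* the graft at $v$, take the disjoint union and, for each $e$, merge the $E_e$-classes of $v$ and $x$.

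The formula $\varphi$ is *absorbing* if, for every two-stage history $H,H'$ and all worlds $v,w$, attaching $(H',v)$ to $H$ at $v$ leaves the truth value of $\varphi$ at $w$ unchanged.

**Lemma 2.** *If $\varphi$ is not absorbing, it has infinitely many reversals in some history.*

*Proof.* Take a counterexample $H,H',v,w$ with set of worlds $W$, and let $H^+$ be the result of the attachment. We define a history on $W\times(\mathbb N\cup\{\infty\})$. Each sheet $W\times\{s\}$ carries its own copy of the valuation and of the $R_j$.

Let $\rho_{2t}$ project the sheets $s\ge t$ onto $H$. Let $\rho_{2t+1}$ map the same sheets onto $H^+$, sending sheet $t$ to the graft and all later sheets to $H$. At stage $r$, let $E_e$ be the inverse image of the target's $E_e$ under $\rho_r$, and the identity outside the domain of $\rho_r$.

The relations shrink from stage $2t$ to stage $2t+1$, because the projection $H^+\to H$ preserves $E_e$. They shrink from stage $2t+1$ to stage $2t+2$, because that step only isolates the worlds of sheet $t$. At stage $r$, the domain of $\rho_r$ is closed under all relations, and $\rho_r$ is a bounded morphism. Thus $\varphi$ alternates at $(w,\infty)$. ∎

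**Definition 5.** A *tame history* is given by a *trunk*, which is a structure whose $E_e$ are all the identity, and by a set of grafts for each trunk world. Each graft has an *expiry stage*. Stage $t$ consists of the trunk and disjoint copies of all grafts, where exactly those with expiry at least $t$ are attached at their trunk worlds.

In a tame history, the classes of a trunk world $v$ are easy to describe.

- Its $L_j$-class is its $R_j$-class in the trunk.
- Its $[\equiv]_e$-class consists of $v$ and the $[\equiv]_e$-classes of the roots of the grafts attached at $v$.
- Its $C^i_j$-class consists of its $R_j$-class and the $C^i_j$-classes of the roots of the grafts attached at members of that $R_j$-class.

**Lemma 3.** *Let $\varphi$ be absorbing. The sequence of its truth values at a world of a history $H_0,\dots,H_k$ also occurs at a trunk world of a tame history.*

*Proof.* By Lemma 1, assume that there are finitely many worlds. Form the trunk from these worlds, their valuation and the $R_j$. Give each trunk world $v$ the grafts $(H_s,v)$ for $s\le k$, with expiry $s$.

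Fix $t$, and first attach only the grafts $(H_t,v)$. The projection of the resulting structure onto $H_t$ is a bounded morphism, so $\varphi$ has the required values on the trunk.

Now attach the grafts $(H_s,v)$ with $s>t$, one at a time. Let $S$ be the current structure, and let $x$ be the root of its graft $(H_t,v)$. Obtain $S'$ by shrinking the $E_e$ to those of $H_s$ inside that graft and to the identity elsewhere. Then $S,S'$ is a history. The worlds $x$ and $v$ are $E_e$-related in $S$ for every $e$. Hence, up to disconnected parts, attaching $(H_s,v)$ at $v$ is the same as attaching $(S',x)$ at $x$. By absorption, this does not change the values of $\varphi$.

Expired grafts are disconnected from the trunk and have no effect. ∎

### 4.3 Schemes

A graft sees the rest of a structure only through the type of the world where it is attached. To express this, let $(S,x)$ be a graft and $\tau$ a type. Define $\vDash_\tau$ on $S$ by the usual clauses, with one change. For an outer box, $y\vDash_\tau\Box\psi$ additionally requires $\Box\psi\in\tau$ whenever the $\Box$-class of $y$ contains $x$.

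The graft *refutes* an outer formula $\Box\psi$ *under* $\tau$ if $z\nvDash_\tau\psi$ for some $z$ in the $\Box$-class of $x$. It *fits* $\tau$ if $x$ agrees with $\tau$ on $Q$ and the graft refutes no member of $\tau$ under $\tau$.

**Lemma 4.** *Suppose that, at some stage of a tame history, a graft is attached at a trunk world $v$ of type $\tau$. Then truth on the graft coincides with $\vDash_\tau$, and the graft fits $\tau$.*

*Proof.* We use induction on formulas. Attachment changes a class of the graft only if it belongs to an outer box $\Box$ and contains the root. On such a class, $\Box\psi$ has the same value as at $v$. If that value is false, $\vDash_\tau$ agrees by definition. If it is true, $\psi$ holds throughout the class, so $\vDash_\tau$ agrees by the induction hypothesis, and $\Box\psi$ is not refuted. ∎

Next we describe threads with repetitions by finite objects.

**Definition 6.** A *scheme* $Z$ is a finite sequence of pairs of types, all agreeing on $Q$. Each pair is marked as *plain* or as a *loop*, and the last pair is a loop. The positions of the types are called *slots* and are ordered from left to right. We write $Z(\alpha)$ for the type in slot $\alpha$.

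A *splitting* of $Z$ is either $Z$ itself or the result of replacing one loop by three copies of its pair, marked loop, plain, loop.

The scheme $Z$ *discharges* $\Box\psi$ *at* $\alpha$ if one of the following holds:

- $\psi\notin Z(\alpha)$;
- $\Box$ is outer, and some graft fits $Z(\beta)$ for all $\beta\le\alpha$ and refutes $\Box\psi$ under $Z(\alpha)$.

**Definition 7.** Every scheme is *$0$-good*. A scheme is *$(r+1)$-good* if the following hold for each of its splittings $Z$, each slot $\alpha$ in a plain pair of $Z$, and each $\Box\psi\in\Sigma\setminus Z(\alpha)$.

- **(G1)** If $\Box=[\equiv]_e$, then $Z$ discharges $\Box\psi$ at $\alpha$.
- **(G2)** If $\Box$ is a $j$-box, then some $r$-good scheme $Z'$ discharges $\Box\psi$ at $\alpha$. Here $Z'$ must have the same arrangement of plain pairs and loops as $Z$ and contain, slot by slot, the same formulas headed by $j$-boxes.

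A trunk world *exhibits* $Z$ with multiplicity $h$ if the word obtained by repeating each loop $h$ times is a subsequence of its thread. Put $h_r=(3\cdot4^n)^r$.

**Lemma 5.** *A scheme exhibited with multiplicity $h_r$ in a tame history is $r$-good.*

*Proof.* We use induction on $r$, the case $r=0$ being immediate. Let $v$ exhibit a scheme with multiplicity $h_{r+1}$. Since $h_{r+1}\ge2\cdot4^nh_r+1$, it exhibits any splitting $Z$ with multiplicity $4^nh_r$. Fix such a subsequence. Let a plain slot $\alpha$ occur at stage $t$, and let $\Box\psi\notin Z(\alpha)$. All earlier slots occur at stages before $t$.

Suppose $\Box=[\equiv]_e$. At stage $t$, the formula $\psi$ fails at $v$ or in the $\Box$-class of the root of a graft attached at $v$. Such a graft is also attached at all earlier stages. Lemma 4 now gives (G1).

Suppose $\Box$ is a $j$-box. There is a trunk world $v'$ in the $R_j$-class of $v$ such that, at stage $t$, either $\psi$ fails at $v'$, or $\Box$ is outer and $\psi$ fails in the $\Box$-class of the root of a graft attached at $v'$.

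Read the types of $v'$ at the stages of the fixed subsequence. There are at most $4^n$ pairs of types. So, for each loop, some pair appears in at least $h_r$ of its repetitions. These pairs, together with the types read at the plain slots, form a scheme $Z'$ that $v'$ exhibits with multiplicity $h_r$. It is $r$-good by induction. It agrees with $Z$ on $j$-boxes because $v\,R_j\,v'$, and it discharges $\Box\psi$ at $\alpha$ by Lemma 4. This gives (G2). ∎

**Lemma 6.** *If a scheme consisting of one loop $(\sigma,\sigma')$ with $\varphi\in\sigma\setminus\sigma'$ is $d$-good, then $\varphi$ has infinitely many reversals in some history.*

*Proof.* An *unfolding* of a scheme repeats the last loop forever and every other loop finitely often, possibly zero times. Given an unfolding and a stage $t$, we can regard it as an unfolding of a splitting in which $t$ occupies a plain slot.

We build a tree, which will be the trunk. Each node has a rank $r$, an $r$-good scheme, and an unfolding of that scheme, whose entries we call its *labels*. The top node has rank $d$ and the given scheme.

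Consider a node of rank $r+1$, a stage $t$, and a formula $\Box\psi\in\Sigma$ missing from its label at $t$. Choose a splitting in which $t$ occupies a plain slot $\alpha$.

- If $\Box=[\equiv]_e$, apply (G1). If this supplies a graft, give it to the node, with expiry $t$.
- If $\Box$ is a $j$-box and the node is not itself a $j$-child, apply (G2). Create a *$j$-child* of rank $r$ with scheme $Z'$, unfolded with the same repetition numbers as the splitting. If (G2) supplies a graft, give it to the child, with expiry $t$.

An $R_j$-class consists of a node that is not a $j$-child together with all its $j$-children. The labels determine the valuation. In the resulting tame history, the labels within an $R_j$-class agree on $j$-boxes at every stage. Moreover, a graft fits the label of its node whenever it is attached.

We prove the following by induction on $\chi\in\Sigma$. If a node $v$ has rank at least the depth of $\chi$ and has label $\tau$ at stage $t$, then $\chi$ is true at $v$ iff $\chi\in\tau$, and the truth of $\chi$ on the grafts attached at $v$ agrees with $\vDash_\tau$.

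Only the case $\chi=\Box\psi$ needs attention. Every node in an $R_j$-class of $v$ has rank at least the depth of $\psi$. Hence the induction hypothesis for $\psi$ applies throughout the $\Box$-class of $v$.

- Suppose $\chi\in\tau$. All nodes of the $\Box$-class have $\chi$, and hence $\psi$, in their labels. Their attached grafts fit these labels. Thus $\chi$ is true at $v$.
- Suppose $\chi\notin\tau$. The construction supplied a witness, either for $v$ or, when $\Box$ is a $j$-box and $v$ is a $j$-child, for its parent. Thus $\chi$ is false at $v$.

On a graft attached at $v$, classes unchanged by attachment are handled by the induction hypothesis. On the root's class for an outer box, $\chi$ is true iff $\chi\in\tau$, by what we just proved. This agrees with $\vDash_\tau$, since the graft fits $\tau$.

The labels of the top node are $\sigma,\sigma',\sigma,\sigma',\dots$, so $\varphi$ alternates there. ∎

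### 4.4 Bound and Complexity

**Theorem 1.** *Let $\varphi$ be a formula of $\mathcal{ALP}$ with $n$ distinct subformulas. Either $\varphi$ has infinitely many reversals at a world of some growth with finite awareness sets, or it has fewer than*

$$(|\mathcal G|^2n+1)\,(3\cdot4^n)^n$$

*reversals at every world of every growth.*

*Proof.* Put $B=(3\cdot4^n)^n$. For each pattern, the following are equivalent.

1. Some history has infinitely many reversals of $\varphi$ at a world.
2. Some finite history has at least $B$ reversals of $\varphi$ at a world.
3. Either $\varphi$ is not absorbing, or some one-loop scheme $(\sigma,\sigma')$ with $\varphi\in\sigma\setminus\sigma'$ is $d$-good.

Clearly (1) implies (2), and (3) implies (1) by Lemmas 2 and 6. Assume (2), and let $\varphi$ be absorbing. By Lemma 3, there are $B\ge2\cdot4^nh_d$ reversals at a trunk world of a tame history. Its thread has a subsequence of $4^nh_d$ pairs, each with $\varphi$ in the first type and not in the second. At least $h_d$ of these pairs are equal. Lemma 5 gives (3).

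If (1) holds for some pattern, Lemma 1 gives the first alternative. Otherwise, every growth divides into at most $|\mathcal G|^2n+1$ segments of constant pattern, each with fewer than $B$ reversals. Adding the steps between segments gives the bound. ∎

The lower bounds below share a small device. Fix an agent $i$, and write $\Diamond$ for $\neg[\equiv]^i_i\neg$ and $\hat L$ for $\neg L_i\neg$. For two atoms $p_\le$ and $p_<$, put

$$\mathit{early}=\Diamond p_<,\qquad \mathit{late}=\neg\Diamond p_\le,\qquad \mathit{now}=\neg\mathit{early}\wedge\neg\mathit{late}.$$

At any world of a history, *early* holds on an initial segment of the stages and *late* on a final segment. Hence *now* holds on an interval. If that interval is $\{t\}$, then *early* holds exactly before $t$ and *late* exactly after $t$.

A *clock for $t$* on a world $v$ consists of two new worlds. One satisfies only $p_\le$ and belongs to the $E$-class of $v$ at stages up to $t$. The other satisfies only $p_<$ and belongs to it at stages before $t$. Otherwise they are alone in their classes. When using clocks, we take all $Q_e$ empty, all $E_e$ equal to one relation $E$, and all $R_j$ equal to one relation $R$.

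**Theorem 2.** *Deciding whether a formula of $\mathcal{ALP}$ settles is EXPTIME-complete, for every fixed non-empty finite $\mathcal G$.*

*Proof.* For the upper bound, we test condition (3) for each of the exponentially many patterns. We use the result of Sattler and Vardi (2001) that satisfiability for the modal $\mu$-calculus with converse, nominals and a universal modality is in EXPTIME.

That logic can describe a history with stages $0$ and $1$. Let $R_j$ be the equivalence relation generated by one atomic program. Let $E_f$ at stage $c$ be generated by atomic programs indexed by the pairs $(e,c')$ with $e\sqsubseteq f$ and $c'\ge c$. Boxes over generated equivalence relations are greatest fixed points. Agreement on $Q_e$ is a global condition. Naming subformulas by fresh atoms keeps all descriptions polynomial.

To test absorption, let a nominal $o$ name $v$. Use an atom $\chi^c$ for the truth of $\chi\in\Sigma$ in the two parts of $H^+$, with $c=0$ for $H$ and $c=1$ for the graft. Atoms, connectives and $L_j$ have their usual definitions. For an outer box, require globally

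$$(\Box\psi)^c\leftrightarrow\Box^c\bigl(\psi^c\wedge(o\to\Box^{1-c}\psi^{1-c})\bigr),$$

where $\Box^c$ uses the relations of stage $c$. Absorption fails iff these definitions are satisfiable with a world at which $\varphi^0$ differs from the value of $\varphi$ at stage $0$.

To test discharging, let $o$ name the root of the graft, and use one family of atoms $\chi^\tau$ for each relevant type $\tau$. For an outer box, define $(\Box\psi)^\tau$ as $\Box\psi^\tau$ if $\Box\psi\in\tau$, and as $\Box(\psi^\tau\wedge\neg o)$ otherwise. These atoms express $\vDash_\tau$, so fitting and refuting are conditions at $o$.

For $r=0,\dots,d$, we can now tabulate the $r$-good schemes with at most $2(d-r)+1$ pairs. There are $2^{O(n^2)}$ such schemes, and each test takes exponential time.

For the lower bound, we use the EXPTIME-hardness of satisfiability for two-agent S5 with common knowledge (Halpern and Moses, 1992). Given a formula $\psi$ of that logic, not containing $p_\le$ or $p_<$, read its two knowledge operators as $L_i$ and $[\equiv]^i_i$, and common knowledge as $C^i_i$. If $\psi$ is unsatisfiable, $\psi\wedge\hat L\,\mathit{now}$ is always false and settles.

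Suppose that $\psi$ has a model. Take an $R$-class with one world for each even $t$, and give that world a clock for $t$. Then $\hat L\,\mathit{now}$ alternates on this class. Form the product of this history with the model of $\psi$, defining $R$ and $E$ coordinatewise. Both projections are bounded morphisms for their respective atoms. By Lemma 1, $\psi\wedge\hat L\,\mathit{now}$ does not settle. ∎

## 5 STANDING ASSUMPTIONS

Often we care only about growths in which some background statement $\theta$ stays true. Let $\mathrm{rev}(\varphi\mid\theta)$ be the supremum of the numbers of reversals of $\varphi$, over all growths and worlds at which $\theta$ holds at every stage. We say that $\varphi$ *settles under* $\theta$ if each of these numbers is finite. In this section there is one agent, and we omit indices.

A *lossy channel system* has finitely many states, a finite message alphabet $\Gamma$, and one first-in first-out channel that may lose messages at any time. Each rule changes the state and either writes or reads one message. Whether a state $q_f$ is reachable from a state $q_0$ with empty channel cannot be decided in multiply recursive time (Chambart and Schnoebelen, 2008; see also Schmitz, 2016).

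We store the channel in the stages of a growth. Let $1\le k\le\omega$. A *placement* is a finite partial map from the even numbers below $2k$ to $\Gamma$. Read in increasing order, it gives a channel content. A *move* applies a rule available in the current state at an even number $t<2k$.

- A rule writing $c$ deletes all entries at positions $\ge t$ and puts $c$ at $t$.
- A rule reading $c$ requires $c$ at $t$ and deletes all entries at positions $\le t$.

Call $q_f$ *$k$-reachable* if moves lead to it from $q_0$ and the empty placement. Each move is a step with losses, so $k$-reachability implies reachability. Conversely, a run with at most $k$ writes is simulated by writing at $0,2,4,\dots$ in turn.

Take an atom for every state $q$, an atom for every rule $\delta$, and an atom $p_c$ for every $c\in\Gamma\cup\{0\}$. Put

$$X_c=\Diamond\bigl(p_c\wedge\hat L(\neg p_c\wedge\mathit{now})\bigr).$$

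A world *encodes* a placement if $X_0$ holds there exactly at the even stages and each other $X_c$ holds exactly at the positions of $c$. Define

$$U_{\delta,c}(\xi)=\begin{cases}\xi&\text{if }c=0,\\ (\xi\wedge\mathit{early})\vee\mathit{now}&\text{if }\delta\text{ writes }c,\\ \xi\wedge\mathit{early}&\text{if }c\in\Gamma\text{ and }\delta\text{ writes another message},\\ \xi\wedge\mathit{late}&\text{if }c\in\Gamma\text{ and }\delta\text{ reads}.\end{cases}$$

Let $G_\delta$ be $X_0$ if $\delta$ writes, and $X_c$ if $\delta$ reads $c$. Let $\theta'$ be the conjunction of $\neg q_f$ and the following formulas, for every rule $\delta$ from $q$ to $q'$ and every $c\in\Gamma\cup\{0\}$:

- **(S1)** $q\wedge G_\delta\to\hat L(\delta\wedge\mathit{now})$;
- **(S2)** $\delta\to\Diamond q'\wedge(\mathit{now}\to X_0)$;
- **(S3)** $q\wedge X_c\to L(\delta\to(X_c\leftrightarrow U_{\delta,c}(\top)))$;
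- **(S4)** $q\wedge\neg X_c\to L(\delta\to(X_c\leftrightarrow U_{\delta,c}(\bot)))$.

Finally, put $\theta=q_0\wedge\bigwedge_{c\in\Gamma}\neg X_c\wedge C\theta'$. Its size is polynomial in that of the system.

**Lemma 7.** *The state $q_f$ is not $k$-reachable iff there is a growth with stages $t<2k$ and a world at which $\theta$ always holds and $X_0$ holds exactly at the even stages.*

*Proof.* Suppose that such a growth and world $w$ exist. A finite sequence of moves uses finitely many stages, so we may assume that $k$ is finite. Let $D$ be the $C$-class of $w$ at the last stage. Then $\theta'$ holds on $D$ at every stage.

We show that, for every state $q$ and placement reached by moves, some $x\in D$ satisfies $q$ and encodes the placement. Initially we take $x=w$. Consider a further move, applying $\delta$ at $t$ and leading to state $q'$.

By (S1), some $y$ with $x\,R\,y$ satisfies $\delta\wedge\mathit{now}$ at stage $t$. By (S3) and (S4) for $c=0$, the formula $X_0$ holds at $y$ exactly at the even stages. By (S2), the interval on which *now* holds at $y$ contains only even stages. It is therefore $\{t\}$. Hence (S3) and (S4) say that $y$ encodes the new placement.

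At the last stage, (S2) gives a $q'$-world $x'\equiv y$. These two worlds are indistinguishable at all stages, so they agree on every $X_c$. This completes the induction. Since $\neg q_f$ holds on $D$, the state $q_f$ is not $k$-reachable.

Conversely, suppose that $q_f$ is not $k$-reachable. For each finite sequence $z$ of moves from the initial position, create the following worlds.

- A world $x_z$ satisfies only the atom of the state reached by $z$.
- If $z$ extends $z^-$ by applying $\delta$ at $t$, a world $y_z$ satisfies only $\delta$. It lies in the $R$-class of $x_{z^-}$ and, at all stages, in the $E$-class of $x_z$. It has a clock for $t$.
- For each $c\in\Gamma\cup\{0\}$, a world satisfying only $p_c$ lies in the $E$-class of $x_z$ at all stages. For every stage $t$ at which $X_c$ must hold to encode the placement reached by $z$, its $R$-class contains a new world that satisfies no atom and has a clock for $t$.

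There are no other links. Both $x_z$ and $y_z$ encode the placement reached by $z$. Formula (S1) holds because every available move has its world $y_z$. Formulas (S2)–(S4) hold by the definition of moves. At the auxiliary worlds all antecedents are false, and $q_f$ holds nowhere. Thus the world of the empty sequence has the required properties. Lemma 1, applied to $X_0\wedge\theta$, turns this history into a growth. ∎

**Theorem 3.** *Already for one agent, whether $\varphi$ settles under $\theta$ cannot be decided in multiply recursive time. Moreover, no multiply recursive function of the size of $(\varphi,\theta)$ bounds all finite values of $\mathrm{rev}(\varphi\mid\theta)$.*

*Proof.* If $q_f$ is unreachable, Lemma 7 with $k=\omega$ shows that $X_0$ does not settle under $\theta$. If $q_f$ is reachable, it is $k$-reachable for some finite $k$. Then $\mathrm{rev}(X_0\mid\theta)<2k$, since $2k$ reversals would give a subsequence forbidden by Lemma 7. This reduction proves the first claim.

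Suppose that a multiply recursive bound existed. Given a system, choose $k$ with $2k-1$ greater than the bound for $(X_0,\theta)$. If $q_f$ is reachable, then $\mathrm{rev}(X_0\mid\theta)$ is finite and so smaller than $2k-1$. By Lemma 7, $q_f$ is $k$-reachable. Searching through the states and the $(|\Gamma|+1)^k$ placements would thus decide reachability in multiply recursive time, a contradiction. ∎

## 6 EXPLICIT KNOWLEDGE FROM ONE VIEWPOINT

Fix a viewpoint $i$ and write $K_j$ for $K^i_j$. A formula is *explicit* if it is built from atoms, connectives and the $K_j$, like the formula of Section 3.3. Such a formula can also be read in multi-agent S5. It is *positive* if it is built from literals by $\wedge$, $\vee$ and the $K_j$.

A growth is *informed* about $\varphi$ if all awareness sets contain $Q=At(\varphi)$ from the start. Each stage then evaluates an explicit $\varphi$ as an S5 model with the relations of the $C^i_j$, and these relations shrink. A *homomorphism* of pointed S5 models preserves the relations, the point, and the truth values of the atoms in $Q$.

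**Lemma 8.** *Let $\varphi$ be explicit. Let $(S_t,w_t)$ be a finite or infinite sequence of pointed S5 models with homomorphisms $(S_{t+1},w_{t+1})\to(S_t,w_t)$. The sequence of truth values of $\varphi$ at the $w_t$ occurs at a world of an informed growth.*

*Proof.* Take the disjoint union of the $S_t$, with their relations as the $R_j$. Add an isolated world $\infty$ with the valuation of $w_0$. Let $\pi_t$ send $\infty$ to $w_t$ and map each $S_s$ with $s\ge t$ to $S_t$ by composing the homomorphisms.

At stage $t$, let every $E_e$ be the kernel of $\pi_t$ on its domain and the identity elsewhere. This is a history with all $Q_e=Q$. The map $\pi_t$ sends $C^i_j$-related worlds to $j$-related worlds. Conversely, each $z$ in its domain is $E_e$-related to $\pi_t(z)$, so every $j$-neighbor of $\pi_t(z)$ in $S_t$ is $C^i_j$-related to $z$. Thus $\pi_t$ is a bounded morphism for the $C^i_j$, and $\infty$ has the required truth values. Apply Lemma 1. ∎

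**Theorem 4.** *Let $\varphi$ be an explicit formula with $m$ distinct subformulas of the form $K_j\psi$. The following are equivalent.*

- *(a) In every informed growth, $\varphi$ has finitely many reversals at each world.*
- *(b) In every informed growth, $\varphi$ has at most $2^m-1$ reversals at each world.*
- *(c) In S5, $\varphi$ is equivalent to a Boolean combination of positive formulas.*

*For every $m\ge1$, the bound in (b) is attained, even with one agent.*

*Proof.* Clearly (b) implies (a). So does (c), since a positive formula stays true when the relations shrink.

Assume (a). By Lemma 8, two pointed models with homomorphisms in both directions agree on $\varphi$. We use this to prove (b) and (c).

*Proof of (b).* Let $S_0,\dots,S_k$ be the S5 models of an informed growth, and fix a world $w$. Form $N_t$ from disjoint copies of $S_t,\dots,S_k$ by identifying the copies of $w$ and, for each agent, merging their classes. The inclusion $S_t\to N_t$ and the projection $N_t\to S_t$ are homomorphisms. Hence $S_t$ and $N_t$ agree on $\varphi$ at $w$.

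The model $N_{t+1}$ is a submodel of $N_t$, and only its classes containing $w$ differ from those of $N_t$. List the knowledge subformulas as $\kappa_1,\dots,\kappa_m$, with subformulas first. Let $b_t\in\{0,1\}^m$ record their values at $N_t,w$.

Suppose that $b_t$ and $b_{t+1}$ agree before coordinate $l$. By induction, $\kappa_1,\dots,\kappa_{l-1}$ have the same values in both models at every world of $N_{t+1}$. Indeed, a class either contains $w$, where the values agree by assumption, or is unchanged. Writing $\kappa_l=K_j\psi$, it follows that $\psi$ also has the same values. Since the $j$-class of $w$ shrinks, $\kappa_l$ cannot change from true to false at $w$.

Thus $b_t\le b_{t+1}$ lexicographically. The vector changes at most $2^m-1$ times, and together with the valuation of $w$ it determines $\varphi$.

*Proof of (c).* For worlds of S5 models, write $x\preceq_r y$ if every positive formula over $Q$ of depth at most $r$ that is true at $y$ is true at $x$. Up to equivalence there are finitely many such formulas.

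If $x\preceq_{r+1}y$ and $x'$ is a $j$-neighbor of $x$, then $x'\preceq_r y'$ for some $j$-neighbor $y'$ of $y$. To see this, let $\eta$ be the disjunction of the positive formulas of depth at most $r$ that fail at $x'$. Then $K_j\eta$ fails at $x$, hence at $y$. Choose $y'$ falsifying $\eta$.

Let $d$ be the depth of $\varphi$. The truncated unraveling $T_x$ consists of the paths from $x$ of length at most $d$, with steps labeled by agents and consecutive labels distinct. Each path has the valuation of its endpoint. A $j$-class consists of a path not ending in a $j$-step and its one-step $j$-extensions. By induction on formulas, a path of length $r$ agrees with its endpoint up to depth $d-r$.

If (c) fails, there are $x,y$ that differ on $\varphi$ although $x\preceq_d y\preceq_d x$. The roots of $T_x$ and $T_y$ have the same properties. Using the neighbor property, map each path of length $r$ in $T_x$, recursively, to a world $z$ of $T_y$ such that its endpoint is $\preceq_{d-r}z$. This gives a homomorphism $T_x\to T_y$. Symmetrically we get $T_y\to T_x$, a contradiction.

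*Optimality.* Regard atoms $p_1,\dots,p_m$ as the binary digits of a number, most significant first. Omitting the trivial conjunct $\gamma_0$, define

$$\kappa_l=K\neg(\gamma_{l-1}\wedge p_l),\qquad\gamma_l=\gamma_{l-1}\wedge(p_l\vee\kappa_l).$$

By induction, $\kappa_l$ says that digit $l$ of the greatest number in the agent's class is $0$, and $\gamma_l$ says that the current number agrees with the greatest one on the first $l$ digits. So $\kappa_m$ says that the greatest number the agent considers possible is even. It has $m$ knowledge subformulas, and it satisfies (a) because that number can only decrease.

For $t<2^m$, let $S_t$ be a single class carrying the numbers $0,\dots,2^m-1-t$, with point $0$. The inclusions are homomorphisms, so Lemma 8 gives $2^m-1$ reversals. ∎

The formula $\kappa_m$ is false while the agent is unaware of one of its atoms, so it settles in all growths. It has $O(m)$ distinct subformulas. Hence the bound in Theorem 1 cannot be lowered below $2^{\Omega(n)}$.

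Running the algorithm of Theorem 2 on the single pattern $Q_e=Q$ decides (a). In particular, equivalence in S5 to a Boolean combination of positive formulas is decidable in exponential time.

## 7 RELATED WORK

The semantics and the action of becoming aware that we iterate come from Kubono et al. (2023). We do not use their proof system. Kubono (2024) extends the semantics to longer chains of viewpoints. Kubono and Tojo (2025) study a variant with world-dependent awareness and observe that explicit knowledge of a formula can require awareness of atoms outside it. Other accounts of changing awareness include van Benthem and Velázquez-Quesada (2010) and Halpern and Piermont (2020). To our knowledge, the number of reversals caused by growing awareness has not been studied.

The preservation of positive formulas when information increases is well known; see van Ditmarsch, French and Hales (2021), and Andréka, van Benthem and Németi (1998) for universal modal formulas. Our proof of Theorem 4(c) adapts the usual simulation argument. The connection between bounded changes of mind and Boolean combinations goes back to Hausdorff's difference hierarchy and to Putnam (1965). Alternating chains also decide questions about Boolean combinations of word languages (Czerwiński, Martens and Masopust, 2013; Place and Zeitoun, 2014), and our schemes follow that idea. The absorption argument is what lets us pump in the presence of both fixed relations and the transitive closures $C_e$.

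Stabilization has recently been examined for iterated public announcements. Yamada (2026) studies the stabilization ranks of announcement operators, and the preprint *Stabilization and Convergence* (2027) includes examples in which truth and knowledge oscillate forever. Announcements remove possibilities, whereas a growth keeps all worlds and accessibility relations.

Lossy channel systems were used for lower bounds on modal logics with expanding domains by Gabelaia, Kurucz, Wolter and Zakharyaschev (2006). Section 5 borrows that source of hardness. Here no temporal operator is available, so we store the channel in the stages and carry out the computation along the $C$-class.

## 8 CONCLUSION

We have studied how often growing awareness can reverse a formula of $\mathcal{ALP}$. A formula either admits endless reversals or has a bound of $2^{O(n^2)}$ valid in all models, and distinguishing the two cases is EXPTIME-complete. Under a standing assumption, no multiply recursive bound remains. For explicit knowledge from one viewpoint in informed growths, the formulas that settle are exactly the Boolean combinations of positive formulas, up to equivalence, and their optimal bound is $2^m-1$.

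Three questions remain. The general bound lies between $2^{\Omega(n)}$ and $2^{O(n^2)}$. We have not determined whether settling under a standing assumption is decidable. We also do not know a syntactic description of the formulas that settle in the full language.
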